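# Minimax rates and bag sizes for distribution regression with sliced Wasserstein kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression of a scalar response onto a probability distribution, when each of $n$ training distributions is seen only through a bag of $N$ points, and the test distribution through $N'\le\infty$ points. We work with the sliced Wasserstein kernels $\exp(-\gamma SW_1)$ and $\exp(-\gamma SW_2^2)$, eigenvalue decay $j^{-b}$ and a source condition of order $c\in[1,2]$, and assume no regularity of the distributions. We obtain the excess risk
$$n^{-bc/(bc+1)}+\min\{N^2,\;N\log n,\;N'\}^{-c/2}$$
and prove that it is minimax optimal whenever the exponent $b$ can occur, which includes every $b\ge2$. For an observed test distribution, bags of size $n^{2b/(bc+1)}/\log n$ are necessary and sufficient to reach the first term. When $N'=N$, ordinary two-stage kernel ridge regression is optimal. The results hold in every dimension and for every bounded slicing scheme.

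## 1 Introduction

Learning theory for kernel ridge regression usually treats the inputs as observed exactly. The optimal excess risk from $n$ examples is then $n^{-bc/(bc+1)}$, where $b$ describes the eigenvalues of the kernel and $c$ the smoothness of the regression function [3]. In distribution regression the inputs are probability distributions, and only a bag of $N$ draws from each is available. A basic question about this two-stage sampling is how the best possible risk depends on $N$, and in particular how large the bags must be to recover the one-stage rate.

For kernels built on mean embeddings, Szabó et al. [14] showed that $N=n^{b(c+1)/(bc+1)}\log n$ suffices when the feature map is Lipschitz. Recent work treats classification [7] and semi-supervised learning [9]. The other main family of kernels on distributions comes from optimal transport, through sliced Wasserstein distances [4, 10, 11]. For these kernels, Meunier, Pontil and Ciliberto [13] proved a bound of order $n^{-1/2}+N^{-1/4}$ for regression functions in the reproducing kernel Hilbert space. Bachoc et al. [1] improved the dependence on $N$ under a *near-unbiased condition*, which requires regular input distributions and fails for distributions on two points. These results are upper bounds. To our knowledge, the optimal dependence on $N$ for sliced Wasserstein kernels has remained open.

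The present work determines this dependence up to constants. The main mechanism is that sampling noise in the inputs acts as a floor on the ridge parameter. An empirical distribution differs from the true one by $N^{-1/4}$ in feature space, but it changes each kernel value by only $N^{-1/2}$. We show that a perturbation with these two properties costs no more than a ridge of size $N^{-1/2}$, whose squared bias is $N^{-c/2}$. We then construct features which lower the floor to $(N\min\{N,\log n\})^{-1/2}$, and prove that no method can do better.

Several of our tools have precedents. Jones and Whiteley [8] compare regression on noisy covariates with kernel ridge regression on latent inputs, on an event where the perturbation is at most half the regularisation, and control this event by Chebyshev's inequality. We use that device for covariance operators. Cesa-Bianchi, Shalev-Shwartz and Shamir [5] estimate tensor-power features from independent noisy copies of an input. Pairing polynomial approximation with moment matching is a standard approach to non-smooth functionals [2, 12]. The scales $1/N$ and $(N\log n)^{-1/2}$ are known from the estimation of binomial mixtures [15, 17], and three sampling regimes were recently found for Wasserstein barycentres and quantile covariances [18]. Those problems have no response variable. Regression requires in addition that the approximation error be raised to the power $c$, and that the moment-matched examples satisfy a source condition relative to their own design.

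The paper has the following parts.

- Section 2 defines the model, the kernels and the minimax risk.
- Section 3 gives a risk bound for noisy features (Theorem 1), constructs the features (Theorem 2) and states the lower bounds (Theorem 3).
- Section 4 derives the minimax rate (Theorem 4), shows when the usual estimator attains it (Theorem 5), and improves the bag size of [1] under the condition used there (Theorem 6).

All proofs are in Appendix A.

## 2 Model and assumptions

### 2.1 Basics of kernel ridge regression

Let $(P,y)$ be a random input and response, let $M$ be the law of $P$, and put $f(P)=\mathbb E[y\mid P]$. Let $K(P,Q)=\langle\Phi(P),\Phi(Q)\rangle$, where $\Phi$ takes values in the unit sphere of a separable Hilbert space $\mathcal F$. Write $\lambda_1\ge\lambda_2\ge\cdots$ for the positive eigenvalues of the integral operator of $K$ on $L^2(M)$, and $u_j$ for orthonormal eigenfunctions. The $\lambda_j$ are also the positive eigenvalues of $T=\mathbb E[\Phi(P)\otimes\Phi(P)]$, and they sum to one.

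If $f=\langle\theta^*,\Phi\rangle$, the population ridge solution and its degrees of freedom are
$$\theta_\lambda=T_\lambda^{-1}T\theta^*,\qquad \mathrm{df}(\lambda)=\operatorname{tr}(TT_\lambda^{-1}),\qquad T_\lambda=T+\lambda I .$$

### 2.2 Definition of the two-stage model and the kernels

From now on $P$ is a probability measure on a standard Borel space $\mathcal X$. The pairs $(P_i,y_i)$, $i\le n$, are i.i.d. We observe $y_i$ and a bag of $N$ points, which are i.i.d. from $P_i$ given all the pairs. A predictor $\hat f$ receives $N'$ points from a fresh $P_{test}\sim M$, or $P_{test}$ itself if $N'=\infty$. Its excess risk is
$$\mathcal E=\mathbb E_{test}\big[(\hat f(\text{test bag})-f(P_{test}))^2\big],$$
where the training data are held fixed.

A *slicing scheme* is a jointly measurable family of functions $g_\omega:\mathcal X\to[0,1]$, with $\omega$ drawn from a law $\nu$ on a standard Borel space. For $r\in\{1,2\}$ and $\gamma>0$, define
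$$d_r(P,Q)=\int W_r^r\big(P\circ g_\omega^{-1},Q\circ g_\omega^{-1}\big)\,\nu(d\omega),\qquad K(P,Q)=e^{-\gamma d_r(P,Q)},\tag{1}$$
where $W_r$ is the Wasserstein distance on the line.

On the unit ball of $\mathbb R^d$, take $g_\omega(x)=(1+\langle\omega,x\rangle)/2$ with $\omega$ uniform on the sphere. Then $d_r$ is a multiple of $SW_r^r$. Taking the $g_\omega$ to be indicator functions gives tree-sliced Wasserstein distances on finite trees, and the $\ell_1$ distance between histograms.

### 2.3 Assumptions and properties of the kernels

Fix $A\ge1$, $b\ge1$ and $c\in[1,2]$. Let $\mathcal P$ be the class of laws of $(P,y)$ satisfying the following two conditions.

**A1.** $|y|\le1$, and $\lambda_j\le Aj^{-b}$ for all $j$.

**A2.** $f=\sum_jf_ju_j$ with $\sum_jf_j^2\lambda_j^{-c}\le1$.

These are the usual conditions from [3], with only an upper bound on the eigenvalues. For $b=1$ that bound holds automatically. They imply that $\mathrm{df}(\lambda)\le C\lambda^{-1/b}$, and that $f=\langle\theta^*,\Phi\rangle$ almost surely with $\|\theta^*\|\le1$. The minimax risk is
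$$R^*(n,N,N')=\inf\Big\{t:\ \text{some estimator satisfies }\sup_{\mathcal P}\mathbb P(\mathcal E>t)\le\tfrac1{10}\Big\}.$$

The lower bounds need the kernel to be non-constant.

**A3.** There are $x_0,x_1\in\mathcal X$ with $\varrho:=\int|g_\omega(x_0)-g_\omega(x_1)|^r\nu(d\omega)>0$.

The next assumption says that the exponent $b$ can occur. It is used only for the lower bound $n^{-bc/(bc+1)}$.

**A4.** There is $A_0>0$ such that, for every $J$, some $M$ has $\lambda_j\le Aj^{-b}$ for all $j$ and $\lambda_J\ge A_0J^{-b}$.

It holds whenever a design with the two-sided decay assumed in [3] exists. It also holds in the following case.

**Proposition 1.** *If A3 holds and $b\ge2$, then A4 holds.*

We now describe a feature map for (1). Let $\mathcal H=L^2(\nu(d\omega)\,dt\,du)$, with $t,u\in[0,1]$, and put
$$S_P(\omega,t)=P\{x:g_\omega(x)>t\},\qquad E_P(\omega,t,u)=\mathbf 1\{u<S_P(\omega,t)\}.$$
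Let $\mathsf J$ be the identity if $r=1$, and averaging over $t$ if $r=2$. Set $e(P)=\mathsf JE_P$. For $r=2$ this is the $(1-u)$-quantile of $P\circ g_\omega^{-1}$. The one-dimensional formulae for $W_1$ and $W_2$ give
$$d_r(P,Q)=\|e(P)-e(Q)\|^2,\qquad \|e(P)\|^2=\iint g_\omega(x)^r\,\nu(d\omega)P(dx).\tag{2}$$
The operator $\mathsf J$ is a conditional expectation. It therefore preserves $[0,1]$-valued functions, contracts every $L^p$, and satisfies
$$|\langle\mathsf Jv,\mathsf Jv'\rangle|\le\|v\|_1\|v'\|_\infty.\tag{3}$$
Expanding the exponential shows that a feature map for $K$, in $\mathcal F=\bigoplus_{m\ge0}\mathcal H^{\otimes m}$, is
$$\Phi(P)=w(P)\bigoplus_{m\ge0}\sqrt{\alpha_m}\;e(P)^{\otimes m},\qquad \alpha_m=\frac{(2\gamma)^m}{m!},\qquad w(P)=e^{-\gamma\|e(P)\|^2}.\tag{4}$$

We measure an error $v\in\mathcal F$ by its *distortion*
$$\Delta(v)=\max\Big\{\|v\|^2,\ \sup_Q|\langle v,\Phi(Q)\rangle|\Big\}.$$
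For a general kernel the second entry can be as large as $\|v\|$. For the kernels (1), both entries admit the same bound.

**Proposition 2.** *For all $P,P'$, we have $\Delta(\Phi(P')-\Phi(P))\le2\gamma d_1(P,P')$. If $\hat P$ is the empirical measure of $N$ draws from $P$, then $\mathbb E[\Delta(\Phi(\hat P)-\Phi(P))^2]\le\gamma^2/N$.*

### 2.4 Notation

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $C$ involve constants depending only on $A,b,c,\gamma$. In lower bounds they may also depend on $\varrho$ and $A_0$. We assume $n\ge2$, and write $\|\cdot\|_M$ for the norm of $L^2(M)$.

## 3 Main results about prediction error

Our predictors have the form $\langle\theta,\Phi(\hat P_{test})\rangle$, where $\hat P_{test}$ is the empirical measure of the test bag, or $P_{test}$ if $N'=\infty$. Write $\mathcal E(\theta)$ for the excess risk of this predictor.

**Lemma 1.** *Under A2, for every $\lambda>0$ and $v\in\mathcal F$,*
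$$\|f-\langle\theta_\lambda,\Phi\rangle\|_M\le\lambda^{c/2},\qquad|\langle\theta_\lambda,v\rangle|\le\lambda^{c/2-1}\Delta(v).\tag{5}$$
*If $\lambda\ge\gamma/\sqrt{N'}$, then for every $\theta\in\mathcal F$,*
$$\mathcal E(\theta)\le8\lambda^c+4\|T_\lambda^{1/2}(\theta-\theta_\lambda)\|^2 .$$

By (5), an error of distortion at most $\lambda$ moves the ridge prediction by no more than the usual bound on its bias.

### 3.1 Bounding the risk with noisy features

Suppose that each bag is turned into two vectors $a,a'\in\mathcal F$. We call them *$(\beta,\tau)$-features* if there is a random element $Z$, which determines $P$, such that:

- $\mathbb E[y\mid Z]=f(P)$, and $y,a,a'$ are conditionally independent given $Z$;
- $a$ and $a'$ have the same conditional law, with mean $\psi$ satisfying $\|\psi\|\le e^\gamma$;
- $\mathbb E[\Delta(\psi-\Phi(P))^2]\le\beta^2$, and $\mathbb E[\|a-\psi\|^2\mid Z]\le\tau$ almost surely.

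Define
$$\hat T=\frac1{2n}\sum_{i=1}^n(a_i\otimes a_i'+a_i'\otimes a_i),\qquad\hat\theta=(\hat T+\lambda I)^{-1}\frac1{2n}\sum_{i=1}^ny_i(a_i+a_i'),\tag{6}$$
with $\hat\theta=0$ if the inverse does not exist. The vector $\hat\theta$ lies in the span of the features, so it is found by solving a linear system of size $2n$.

**Theorem 1.** *Assume A1 and A2, and use $(\beta,\tau)$-features. Let $\max\{100\beta,\gamma/\sqrt{N'}\}\le\lambda\le1$ and $\kappa=1+\tau/\lambda$. For every $\delta\in(0,1)$, with probability at least $1-\delta-C(\mathrm{df}(\lambda)/\lambda+\kappa^2)/n$,*
$$\mathcal E(\hat\theta)\lesssim\lambda^c+\frac{\mathrm{df}(\lambda)+\kappa^2}{\delta n}.$$
*For $N'=\infty$ this holds for every feature map of unit norm.*

The variance $\tau$ may thus exceed $\lambda$ by a small power of $n$ at no cost. We use this room to reduce $\beta$.

### 3.2 Bounding $\beta$ and $\tau$

The non-smooth part of (4) is the step function $\mathbf 1\{u<p\}$, evaluated at $p=S_P(\omega,t)$. We replace it by a polynomial in $p$, which can be estimated without bias.

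**Lemma 2.** *For integers $1\le D\le N$, there are functions $q_D:[0,1]^2\to[0,1]$ and $U_{D,N}:[0,1]\times\{0,\dots,N\}\to\mathbb R$ with the following properties. If $p\in[0,1]$ and $X\sim\mathrm{Bin}(N,p)$, then $\mathbb E\,U_{D,N}(u,X)=q_D(u,p)$ and*
$$\int_0^1|q_D(u,p)-\mathbf 1\{u<p\}|\,du\le\frac CD,\qquad\int_0^1\operatorname{Var}U_{D,N}(u,X)\,du\le\frac1De^{2000D^2/N}.$$

Let $1\le D\le N/4$. For $1\le m\le D$ put $D_m=\lfloor D/m\rfloor$ and $N_m=\lfloor N/(4m)\rfloor$. Take four disjoint parts of the bag, each with $N_1$ points.

From the first part compute $\hat w$, the value of $w$ at its empirical measure. For each $m\le D$, take $m$ disjoint blocks of $N_m$ points from the second part, and define
$$\hat E_{m,i}(\omega,t,u)=U_{D_m,N_m}\big(u,\ \#\{x\text{ in block }i:\ g_\omega(x)>t\}\big).$$
The same points may be reused for different $m$. Set
$$a=\hat w\bigoplus_{m=0}^D\sqrt{\alpha_m}\;\mathsf J\hat E_{m,1}\otimes\cdots\otimes\mathsf J\hat E_{m,m},\tag{7}$$
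where the empty product is $1$. Construct $a'$ in the same way from the other two parts.

**Theorem 2.** *The vectors (7) are $(\beta,\tau)$-features with*
$$\beta=\frac CD,\qquad\tau=\frac CD\,e^{16000D^2/N}.$$

We have not optimised the numerical constants.

### 3.3 Lower bounds

**Theorem 3.** *Assume A3. For all sufficiently large $n$, uniformly in $N$ and $N'$:*

*(a) if $N\le n^2$, then $R^*\gtrsim(N\min\{N,\log n\})^{-c/2}$;*

*(b) $R^*\gtrsim(N')^{-c/2}$;*

*(c) if A4 holds, then $R^*\gtrsim n^{-bc/(bc+1)}$.*

Part (a) is the main assertion. Part (c) is the classical one-stage bound [3], included for completeness.

## 4 Interpretation and application of Theorems 1–3

Fix a failure probability $\delta\in(0,1)$. Constants in this section may depend on $\delta$, and $C_0$ denotes a sufficiently large one. If a prescribed $\lambda$ exceeds one, we use the zero predictor.

### 4.1 The minimax rate

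Define the effective bag size
$$N_{\rm eff}=\min\{N^2,\ N\log n,\ N'\}.$$

**Theorem 4.** *Use (6) and (7), with*
$$\lambda=C_0\big(n^{-b/(bc+1)}+N_{\rm eff}^{-1/2}\big),\qquad D=\min\big\{\lfloor N/4\rfloor,\ \lceil(\varepsilon N\log n)^{1/2}\rceil\big\},$$
*where $\varepsilon>0$ is a small constant. For every law in $\mathcal P$, with probability at least $1-\delta$,*
$$\mathcal E(\hat\theta)\lesssim n^{-bc/(bc+1)}+N_{\rm eff}^{-c/2}.$$
*Under A3 and A4, for all sufficiently large $n$ and uniformly in $N$ and $N'$,*
$$R^*(n,N,N')\asymp n^{-bc/(bc+1)}+N_{\rm eff}^{-c/2}.$$

Combining the upper bound with Theorem 3(a) and (b), the rate $n^{-bc/(bc+1)}$ is achievable if and only if
$$N\gtrsim\frac{n^{2b/(bc+1)}}{\log n}\qquad\text{and}\qquad N'\gtrsim n^{2b/(bc+1)}.$$
This conclusion needs only A3. Training bags may be smaller than the test bag by a factor $\log n$, because information is pooled across them.

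For $b=c=1$ and $N'=\infty$, the rate $n^{-1/2}$ is reached with $N\asymp n/\log n$. The bound in [13] requires $N\asymp n^2$.

### 4.2 Ordinary two-stage ridge regression

With $a=a'=\Phi(\hat P)$, formula (6) is kernel ridge regression on the empirical measures, as studied in [1, 13].

**Theorem 5.** *Let $N_0=\min\{N,N'\}$ and $\lambda=C_0(n^{-b/(bc+1)}+N_0^{-1/2})$. For every law in $\mathcal P$, with probability at least $1-\delta$, ordinary two-stage ridge regression satisfies*
$$\mathcal E(\hat\theta)\lesssim n^{-bc/(bc+1)}+N_0^{-c/2}.$$

Under A3 and A4 this estimator is therefore minimax optimal when $N'\lesssim N$. In all other cases it is within a factor $(\log n)^{c/2}$ of optimal.

| Sampling regime | Term added to $n^{-bc/(bc+1)}$ | Attained by |
|---|---|---|
| $N'\lesssim N$ | $(N')^{-c/2}$ | ordinary ridge regression |
| $N'=\infty$, $N\ge\log n$ | $(N\log n)^{-c/2}$ | features (7) |
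| $N'=\infty$, $N\le\log n$ | $N^{-c}$ | features (7) |

*Table 1: The minimax cost of two-stage sampling.*

### 4.3 Near-unbiased embeddings

Let $P\mapsto x(P)$ be any embedding into a separable Hilbert space, and let $K(P,Q)=\exp(-\gamma\|x(P)-x(Q)\|^2)$. The near-unbiased condition [1, Condition 3.2] implies that, for a constant $C_1$ and every $N$, almost surely
$$\|\mathbb E[x(\hat P)-x(P)\mid P]\|\le C_1/N,\qquad\mathbb E[\|x(\hat P)-x(P)\|^2\mid P]\le C_1/N.\tag{8}$$
Under suitable hypotheses, it is verified in [1] for sliced Wasserstein and Sinkhorn embeddings.

**Theorem 6.** *Assume A1, A2 and (8), and let $N'=\infty$. Let $a,a'$ be the features of the empirical measures of two disjoint half-bags, and let $\lambda=C_0(n^{-b/(bc+1)}+N^{-1})$. With probability at least $1-\delta$,*
$$\mathcal E(\hat\theta)\lesssim n^{-bc/(bc+1)}+N^{-c},$$
*with constants depending also on $C_1$.*

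Hence $N\asymp n^{b/(bc+1)}$ suffices. By comparison, the bound in [1, Theorem 3.4] contains the term $1/(\lambda N)$. At the one-stage choice of $\lambda$, that term reaches the one-stage error only when $N\gtrsim n^{(b+bc/2)/(bc+1)}$. We do not claim that Theorem 6 is optimal. Theorem 3(a) shows that it fails without (8).

## References

1. F. Bachoc, L. Béthune, A. González-Sanz and J.-M. Loubes. Improved learning theory for kernel distribution regression with two-stage sampling. arXiv:2308.14335.
2. T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
3. A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 2007.
4. M. Carrière, M. Cuturi and S. Oudot. Sliced Wasserstein kernel for persistence diagrams. *ICML*, 2017.
5. N. Cesa-Bianchi, S. Shalev-Shwartz and O. Shamir. Online learning of noisy data. *IEEE Trans. Inform. Theory*, 2011.
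6. R. DeVore and G. Lorentz. *Constructive Approximation*. Springer, 1993.
7. C. Fiedler. Statistical learning theory for distributional classification. arXiv:2601.14818.
8. A. Jones and N. Whiteley. Generalisation and benign over-fitting for linear regression onto random functional covariates. arXiv:2508.13895.
9. K. Kim and J. Kim. Semi-supervised learning with noisy proxy covariates: generalization bounds and distribution regression. arXiv:2606.00512.
10. S. Kolouri, Y. Zou and G. Rohde. Sliced Wasserstein kernels for probability distributions. *CVPR*, 2016.
11. T. Le, M. Yamada, K. Fukumizu and M. Cuturi. Tree-sliced variants of Wasserstein distances. *NeurIPS*, 2019.
12. O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
13. D. Meunier, M. Pontil and C. Ciliberto. Distribution regression with sliced Wasserstein kernels. *ICML*, 2022.
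14. Z. Szabó, B. Sriperumbudur, B. Póczos and A. Gretton. Learning theory for distribution regression. *JMLR*, 2016.
15. K. Tian, W. Kong and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.
16. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
17. R. Vinayak, W. Kong, G. Valiant and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.
18. Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes. arXiv:2612.35086.

## A Proofs

### A.1 Proof of Proposition 2

By (2) and (3),
$$|d_r(P',Q)-d_r(P,Q)|=|\langle e(P')-e(P),\,e(P')+e(P)-2e(Q)\rangle|\le2\|E_{P'}-E_P\|_1=2d_1(P,P').$$
Hence $|K(P',Q)-K(P,Q)|\le2\gamma d_1(P,P')$. Since $\mathsf J$ is a contraction, $d_r\le d_1$, and so
$$\|\Phi(P')-\Phi(P)\|^2=2-2K(P,P')\le2\gamma d_1(P,P').$$
Finally, Jensen's inequality gives $\mathbb E\,d_1(\hat P,P)^2\le\iint\operatorname{Var}S_{\hat P}(\omega,t)\,dt\,\nu(d\omega)\le1/(4N)$. ∎

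### A.2 Proof of Lemma 1

Put $R=f-\langle\theta_\lambda,\Phi\rangle$. Since $\lambda_j^c\lambda^{2-c}\le(\lambda_j+\lambda)^2$,
$$\|R\|_M^2=\sum_j\frac{\lambda^2f_j^2}{(\lambda_j+\lambda)^2}\le\lambda^c.$$
The normal equation reads
$$\lambda\theta_\lambda=T(\theta^*-\theta_\lambda)=\mathbb E[R(P)\Phi(P)].\tag{9}$$
Taking its inner product with $v$ proves the second part of (5).

Let $\xi=\Phi(\hat P_{test})-\Phi(P_{test})$. By Proposition 2, $\mathbb E\Delta(\xi)^2\le\lambda^2$, and hence $\mathbb E\|\xi\|^2\le\lambda$. If $N'=\infty$, then $\xi=0$ for any feature map. The prediction error is
$$-R(P_{test})+\langle\theta_\lambda,\xi\rangle+\langle\theta-\theta_\lambda,\Phi(P_{test})\rangle+\langle\theta-\theta_\lambda,\xi\rangle.$$
The mean squares of these four terms are at most $\lambda^c$, $\lambda^c$, $\|T^{1/2}(\theta-\theta_\lambda)\|^2$ and $\lambda\|\theta-\theta_\lambda\|^2$. The result follows. ∎

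### A.3 Proof of Theorem 1

Write $\Phi=\Phi(P)$, $B=\psi-\Phi$, $W=T_\lambda^{-1/2}$ and $\ell=\|W\Phi\|^2$. Then $\ell\le1/\lambda$ and $\mathbb E\ell=\mathrm{df}(\lambda)\le1/\lambda$. Moreover,
$$V:=\mathbb E[\|Wa\|^2\mid Z]\le2\ell+2\Delta(B)/\lambda+\tau/\lambda .$$
As $\beta\le\lambda/100$, this gives
$$\mathbb EV\le2\,\mathrm{df}(\lambda)+\kappa,\qquad\mathbb EV^2\le12\,\mathrm{df}(\lambda)/\lambda+3\kappa^2.\tag{10}$$

*The covariance.* Conditional independence gives $\mathbb E\hat T=\mathbb E[\psi\otimes\psi]$. For a unit vector $v$ we have $\mathbb E\langle v,W\Phi\rangle^2\le1$ and $\mathbb E\langle v,WB\rangle^2\le\beta/\lambda$. Therefore
$$\|W(\mathbb E\hat T-T)W\|\le2\sqrt{\beta/\lambda}+\beta/\lambda\le1/4 .$$
In Hilbert–Schmidt norm,
$$\mathbb E\|W(\hat T-\mathbb E\hat T)W\|_{HS}^2\le n^{-1}\mathbb E[\|Wa\|^2\|Wa'\|^2]=\mathbb EV^2/n .$$
By Chebyshev's inequality, $W(\hat T+\lambda I)W\succeq I/2$ except on an event of probability at most $16\,\mathbb EV^2/n$. Outside that event,
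$$\|T_\lambda^{1/2}(\hat\theta-\theta_\lambda)\|\le2\|W\zeta\|,\tag{11}$$
where
$$\zeta=\frac1{2n}\sum_{i=1}^n\Big[(y_i-\langle\theta_\lambda,a_i\rangle)a_i'+(y_i-\langle\theta_\lambda,a_i'\rangle)a_i\Big]-\lambda\theta_\lambda .$$

*The mean of $\zeta$.* Let $s=\langle\theta_\lambda,B\rangle$. By (5), $\mathbb Es^2\le\lambda^{c-2}\beta^2\le\lambda^c$. Conditional independence and (9) give
$$\mathbb E\zeta=\mathbb E[(R-s)(\Phi+B)]-\mathbb E[R\Phi]=\mathbb E[(R-s)B]-\mathbb E[s\Phi].$$
Testing against unit vectors and applying Cauchy–Schwarz,
$$\|W\mathbb E\zeta\|\le2\lambda^{c/2}\sqrt{\beta/\lambda}+\lambda^{c/2}\le2\lambda^{c/2}.$$

*The variance of $\zeta$.* Since $|y|\le1$ and $\|\theta_\lambda\|\le1$,
$$\mathbb E[(y-\langle\theta_\lambda,a\rangle)^2\mid Z]\le2+2e^{2\gamma}+2\tau .$$
Using conditional independence and (10),
$$\mathbb E\|W(\zeta-\mathbb E\zeta)\|^2\lesssim\frac{(1+\tau)(\mathrm{df}(\lambda)+\kappa)}n\lesssim\frac{\mathrm{df}(\lambda)+\kappa^2}n.$$
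The last step uses $\tau\le\kappa\lambda$, $\lambda\,\mathrm{df}(\lambda)\le1$ and $\lambda\le1$. Markov's inequality, (11) and Lemma 1 complete the proof. ∎

### A.4 Proof of Theorem 2

Take $Z=P$ and condition on it throughout. The required independence holds because the four parts of the bag are disjoint. By (2), $\hat w$ is the exponential of $-\gamma$ times an average of $N_1$ i.i.d. variables in $[0,1]$. With $\bar w=\mathbb E\hat w$, Taylor's theorem gives
$$|\bar w-w(P)|+\operatorname{Var}\hat w\lesssim1/N_1\le1/D.\tag{12}$$

*Distortion.* Put $E_m(\omega,t,u)=q_{D_m}(u,S_P(\omega,t))$ for $1\le m\le D$, and $E_m=0$ for $m>D$. Each $E_m$ takes values in $[0,1]$. For every $m\ge1$,
$$\|E_m-E_P\|_1\le Cm/D.$$
For $m\le D$ this follows from Lemma 2 and $D_m\ge D/(2m)$. For $m>D$ it is trivial. Independence of the blocks gives
$$\psi=\bar w\bigoplus_{m\ge0}\sqrt{\alpha_m}\,(\mathsf JE_m)^{\otimes m},\qquad\|\psi\|^2\le\sum_m\alpha_m=e^{2\gamma}.$$

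Consider any vector of the form $\chi=w'\bigoplus_m\sqrt{\alpha_m}(\mathsf JV_m)^{\otimes m}$, where the number $w'$ and the functions $V_m$ take values in $[0,1]$. The numbers $\langle\mathsf JE_m,\mathsf JV_m\rangle$ and $\langle\mathsf JE_P,\mathsf JV_m\rangle$ lie in $[0,1]$. By (3) they differ by at most $Cm/D$, so their $m$-th powers differ by at most $Cm^2/D$. Hence
$$|\langle\psi-\Phi(P),\chi\rangle|\le e^{2\gamma}|\bar w-w(P)|+\frac CD\sum_m\alpha_mm^2\lesssim\frac1D.$$
Every $\Phi(Q)$ has this form, and so does $\psi$. Taking $\chi=\Phi(Q)$ bounds the second entry of the distortion. Subtracting the cases $\chi=\psi$ and $\chi=\Phi(P)$ bounds the first.

*Variance.* Let $x=e^{16000D^2/N}$. For $1\le m\le D$ we have $N_m\ge N/(8m)$, so $D_m^2/N_m\le8D^2/(mN)$. Lemma 2 and the contraction property of $\mathsf J$ give
$$v_m:=\mathbb E\|\mathsf J\hat E_{m,1}-\mathsf JE_m\|^2\le x^{1/m}/D_m .$$
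In particular $1+v_m\le2x^{1/m}$. By independence, the $m$-th tensor product in (7) has variance
$$(\|\mathsf JE_m\|^2+v_m)^m-\|\mathsf JE_m\|^{2m}\le mv_m(1+v_m)^{m-1}\le m^22^mx/D .$$
Different values of $m$ occupy orthogonal subspaces, so their variances add whatever their dependence. The factor $\hat w\in[0,1]$ is independent of all of them. By (12),
$$\mathbb E\|a-\psi\|^2\le\frac xD\sum_m\alpha_mm^22^m+e^{2\gamma}\operatorname{Var}\hat w\lesssim\frac xD.\qquad∎$$

**Proof of Lemma 2.** The Jackson kernel [6, Chapter 7] provides an even, nonnegative trigonometric polynomial $k$ of degree at most $D$ with
$$\int_{-\pi}^\pi k=1,\qquad\int_{-\pi}^\pi|t|k(t)\,dt\le C/D.$$
Its Fourier coefficients are bounded by $1/(2\pi)$, so $k\le D$. Put $p(\phi)=\sin^2(\phi/2)$ and
$$G(\phi)(u)=\int_{-\pi}^\pi\mathbf 1\{u<p(t)\}\,k(\phi-t)\,dt.$$
This is an even trigonometric polynomial in $\phi$. It therefore equals $q_D(u,p(\phi))$, where $q_D$ takes values in $[0,1]$ on $[0,1]^2$ and is a polynomial of degree at most $D$ in its second argument. The first bound follows from
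$$\int_0^1|q_D(u,p(\phi))-\mathbf 1\{u<p(\phi)\}|\,du\le\int_{-\pi}^{\pi}|p(\phi-t)-p(\phi)|\,k(t)\,dt\le C/D.$$
Define $U=U_{D,N}$ by the Bernstein expansion
$$q_D(u,z)=\sum_{i=0}^NU(u,i)\binom Niz^i(1-z)^{N-i}.$$
Then $U$ is unbiased. It remains to bound its variance. Norms below are those of the complexified space $L^2(du)$.

*Growth in the angle.* If $u=p(t)$ with $t\in[0,\pi]$, then $G'(\phi)(u)=k(\phi-t)-k(\phi+t)$ and $du=\frac12\sin t\,dt$. Thus $\|G'(\phi)\|^2\le\int_{-\pi}^\pi k^2\le D$ for real $\phi$. The maximum principle, applied to $e^{\pm\mathrm iD\phi}G'(\phi)$ as a polynomial in $e^{\pm\mathrm i\phi}$, gives $\|G'(\phi+\eta)\|\le\sqrt D\,e^{D|\eta|}$ for complex $\eta$. Therefore
$$\|G(\phi+\eta)-G(\phi)\|\le\sqrt D\,|\eta|e^{D|\eta|}\le D^{-1/2}e^{2D|\eta|}.\tag{13}$$

*Growth in $p$.* The variance vanishes for $p\in\{0,1\}$, so let $p=p(\phi)\in(0,1)$ and $\sigma=\sqrt{p(1-p)}$. For non-real $s$, the segment from $p$ to $p+\sigma s$ avoids $0$ and $1$. Continue the inverse of $p(\cdot)$ along it. Since $(p')^2=p(1-p)$, we obtain $\eta$ with $p(\phi+\eta)=p+\sigma s$ and
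$$|\eta|\le\int\frac{|dz|}{|z(1-z)|^{1/2}}\le\int_0^{\sigma|s|}\big(|p-t|^{-1/2}+|1-p-t|^{-1/2}\big)dt\le8|s|.$$
The second inequality uses $\frac1{z(1-z)}=\frac1z+\frac1{1-z}$. The third uses $\int_0^h|p-t|^{-1/2}dt\le4h/\sqrt p$. By (13) and continuity, for every complex $s$,
$$\|q_D(\cdot,p+\sigma s)-q_D(\cdot,p)\|\le D^{-1/2}e^{16D|s|}.$$
Write $q_D(\cdot,p+\sigma s)=\sum_jc_js^j$. Cauchy's estimate on the circle of radius $j/(16D)$ gives
$$\|c_j\|\le D^{-1/2}(16eD/j)^j,\qquad j\ge1.$$

*The variance.* Write $X=\sum_{i\le N}X_i$ with independent Bernoulli variables, and let $\xi_i=(X_i-p)/\sigma$. The likelihood ratio of parameter $p+\sigma s$ to parameter $p$ is $\prod_i(1+s\xi_i)$. Comparing coefficients gives $c_j=\binom Nj\mathbb E[U\xi_1\cdots\xi_j]$. Products of distinct $\xi_i$ form an orthonormal basis. Parseval's identity and $\binom Nj\ge(N/j)^j$ now give
$$\mathbb E\|U-\mathbb EU\|^2=\sum_{j=1}^D\frac{\|c_j\|^2}{\binom Nj}\le\frac1D\sum_{j\ge1}\Big(\frac{256e^2D^2}{Nj}\Big)^j\le\frac1De^{2000D^2/N},$$
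because $j^j\ge j!$ and $256e^2<2000$. ∎

### A.5 Proof of Theorem 3

We always take $y\in\{-1,1\}$, so a law in $\mathcal P$ is specified by $M$ and $f$. Let $P_p=(1-p)\delta_{x_0}+p\delta_{x_1}$. For both values of $r$,
$$d_r(P_p,P_{p'})=\varrho|p-p'|,\qquad K(P_p,P_{p'})=e^{-\gamma\varrho|p-p'|}.$$
A bag from $P_p$ is equivalent to a binomial count.

For $p_0<\dots<p_L$, the Gram matrix $\Gamma$ of the $P_{p_j}$ is the covariance of a Gaussian Markov chain with correlations $\rho_j=e^{-\gamma\varrho(p_{j+1}-p_j)}$. Consequently,
$$v^\top\Gamma^{-1}v=v_0^2+\sum_{j<L}\frac{(v_{j+1}-\rho_jv_j)^2}{1-\rho_j^2},\qquad1-\rho_j^2\asymp p_{j+1}-p_j.\tag{14}$$

#### A.5.1 The training bags

Let $l$ be the smallest odd integer that is at least $\max\{3,\min\{N,\sqrt{10N\log n}\}\}$. Take $M$ and $f$ from Lemma 3 below, and compare the laws $(M,f)$ and $(M,-f)$.

Let $\mathbf b(\phi)\in\mathbb R^{N+1}$ be the probability vector of $\mathrm{Bin}(N,p(\phi))$, with $p(\phi)=\sin^2(\phi/2)$. For one labelled bag, the total variation distance between the two laws is
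$$\mathrm{TV}=\big\|\mathbb E_M[f(P_{p(\phi)})\,\mathbf b(\phi)]\big\|_1 .$$
The function $\mathbf b$ is an even trigonometric polynomial, $\mathbf b(\phi)=\sum_{|j|\le N}\mathbf b_j\cos(j\phi)$, where the $\mathbf b_j$ are its Fourier coefficients. For real $t$, the binomial theorem gives
$$\|\mathbf b(\phi+\mathrm it)\|_1=\Big(\big|\sin\tfrac{\phi+\mathrm it}2\big|^2+\big|\cos\tfrac{\phi+\mathrm it}2\big|^2\Big)^N=\cosh^Nt\le e^{Nt^2/2}.$$
Shifting the contour of the Fourier integral by $|j|/N$ yields $\|\mathbf b_j\|_1\le e^{-j^2/(2N)}$.

Since $\cos(j\phi)$ is a polynomial of degree $|j|$ in $p(\phi)$, the terms with $|j|\le l$ contribute nothing to $\mathrm{TV}$. Thus $\mathrm{TV}=0$ if $l\ge N$. Otherwise, using $|f|\le1$ and $N\le n^2$,
$$n\,\mathrm{TV}\le2nNe^{-l^2/(2N)}\le2n^{-2}\le1/2 .$$
The two laws of the full training sample are therefore within $1/2$ in total variation.

The test input and its bag have the same law under both signs. By the triangle inequality, no predictor has excess risk below $\|f\|_M^2$ under both. Hence, under one sign, $\mathcal E\ge\|f\|_M^2\gtrsim l^{-c}$ with probability at least $1/4$. This proves (a).

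**Lemma 3.** *For every odd $l\ge3$, there are a finitely supported law $M$ on $\{P_p\}$ and a function $f$ with $|f|\le1$ such that $(M,\pm f)\in\mathcal P$, $\|f\|_M^2\gtrsim l^{-c}$, and $\mathbb E_M[f(P_p)q(p)]=0$ for every polynomial $q$ of degree at most $l$.*

*Proof.* Let $k=b+1$, fix an integer $s\ge k+1$, and put $L=(2s+2)l$. For $0\le j\le L$, define
$$z_j=\cos(j\pi/L),\qquad p_j=(1-z_j)/2,\qquad\langle j\rangle=1+|j-L/2|.$$
With $\mathsf T_l$ the Chebyshev polynomial, let
$$h(z)=(1-z^2)\Big(\frac{\mathsf T_l(z)}{lz}\Big)^{2s}.$$
As $l$ is odd, $h$ is a polynomial of degree at most $2sl$, $h(0)=1$, and $|\mathsf T_l(z)|\le\min\{1,l|z|\}$ on $[-1,1]$. Since $|z_j|\ge2|j-L/2|/L$, we have $0\le h(z_j)\lesssim\langle j\rangle^{-2s}$.

Give $P_{p_j}$ the mass $M_j=\epsilon\langle j\rangle^{-k}$ for $j\ge1$, and give the remaining mass to $P_{p_0}$. Here $\epsilon$ is a small constant, so $M_0\ge1/2$. Define
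$$F_j=(-1)^jh(z_j)\langle j\rangle^k .$$
Then $F_0=F_L=0$ and $|F_j|\lesssim\langle j\rangle^{k-2s}$. The term $j=L/2$ shows that $\|F\|_M^2\ge\epsilon$.

*Vanishing moments.* For $0\le i<L$, the sum $\sum_{j=0}^L(-1)^j\cos(ij\pi/L)$ vanishes when its end terms are halved. If $\deg q\le l$, then $h(z)q((1-z)/2)$ has degree less than $L$ and vanishes at $\pm1$. Expanding it in Chebyshev polynomials gives
$$\sum_jM_jF_jq(p_j)=\epsilon\sum_j(-1)^jh(z_j)q(p_j)=0.$$

*Eigenvalues.* The operator $T$ is a sum of rank-one operators of norms $M_j$. Hence $\lambda_i$ is at most the mass left after removing any $i-1$ atoms. For $i\ge2$, remove atom $0$ and the $i-2$ other atoms nearest to $L/2$. This gives $\lambda_i\le C\epsilon\, i^{1-k}\le i^{-b}$ for small $\epsilon$. Also $\lambda_1\le1$, so A1 holds.

*Source condition.* We have
$$p_{j+1}-p_j=\sin\frac{(2j+1)\pi}{2L}\,\sin\frac\pi{2L}.$$
The gaps adjacent to $p_j$ are always at least $L^{-2}$, and at least $1/(2L)$ when $|j-L/2|\le L/4$. They are therefore at least $1/(4L\langle j\rangle)$. By (14), $\Gamma^{-1}$ is tridiagonal, and the entries of row $j$ are $O(L\langle j\rangle)$.

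The integral operator is $\mathcal L=\Gamma\operatorname{diag}(M_j)$, so
$$|(\mathcal L^{-1}F)_j|=|(\Gamma^{-1}F)_j|/M_j\lesssim L\langle j\rangle^{2k+1-2s}\le L .$$
Hölder's inequality in the eigenbasis gives
$$\|\mathcal L^{-c/2}F\|_M^2\le\|F\|_M^{2-c}\,\|\mathcal L^{-1}F\|_M^c\lesssim l^c .$$
Thus $f=\epsilon'l^{-c/2}F$, for a small constant $\epsilon'$, has all the required properties. ∎

#### A.5.2 The test bag

Let $N'<\infty$. Put mass $1/2$ on each of $P_{1/2}$ and $P_{1/2+\eta}$, where $\eta=\epsilon/\sqrt{N'}$. The eigenvalues are $(1\pm e^{-\gamma\varrho\eta})/2$. Hence $\lambda_2\asymp\eta$, and A1 holds for small $\epsilon$. Let $f$ take the values $\pm\lambda_2^{c/2}$ on the two atoms, so that A2 holds.

The two laws of the test bag have total variation distance at most $\frac12((1+4\eta^2)^{N'}-1)^{1/2}$, which is at most $1/2$ for $\epsilon\le1/4$. They therefore share mass at least $1/2$. On the shared mass, the average of the two squared errors is at least $\lambda_2^c$. Every predictor thus has $\mathcal E\ge\lambda_2^c/2$, proving (b).

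#### A.5.3 The number of bags

Reveal the $P_i$ to the estimator, so that the bags carry no further information. Let $J=\lfloor(A_0^cn)^{1/(bc+1)}\rfloor$, and take $M$ from A4. For $v\in\{0,1\}^J$, the function
$$f_v=(100n)^{-1/2}\sum_{j\le J}v_ju_j$$
satisfies A2, and hence $|f_v|\le1$ almost surely.

For $J\ge8$, the Varshamov–Gilbert lemma [16] gives at least $2^{J/8}$ vectors $v$ at pairwise Hamming distance at least $J/8$. The corresponding functions have squared distances at least $J/(800n)$. The Kullback–Leibler divergence of each sample law from that of $f=0$ is at most $n\|f_v\|_M^2\le J/100$. By Fano's inequality, every test among them has average error probability at least
$$1-\frac{J/100+\log2}{(J/8)\log2},$$
which exceeds $1/2$ for large $n$. So for some $v$ we have $\mathcal E\ge J/(3200n)$ with probability at least $1/2$. This proves (c). ∎

### A.6 Proof of Proposition 1

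Take $p_j=j/J$ for $0\le j\le J$. Set $M_j=\epsilon J^{1-b}$ for $j\ge1$, and put the remaining mass at $p_0$. This is possible for small $\epsilon$ because $b\ge2$. The $J+1$ eigenvalues are the critical values of
$$\sum_jM_jv_j^2\Big/v^\top\Gamma^{-1}v .$$
By (14), $\|\Gamma^{-1}\|\lesssim J$, so all of them are $\gtrsim\epsilon J^{-b}$.

For $2\le i\le J+1$, let $l=\lceil(J+1)/(i-1)\rceil$, and require $v_j=0$ whenever $l$ divides $j$. These are at most $i-1$ constraints. Applying Cauchy–Schwarz from the preceding zero, and then (14),
$$\sum_jv_j^2\le l^2\sum_j(v_{j+1}-\rho_jv_j)^2\lesssim\frac{l^2}J\,v^\top\Gamma^{-1}v .$$
The min–max principle gives $\lambda_i\lesssim\epsilon J^{2-b}i^{-2}\lesssim\epsilon\, i^{-b}$. Since $\lambda_1\le1$, a small enough $\epsilon$ completes the proof. ∎

### A.7 Proofs of Theorems 4, 5 and 6

If $\lambda>1$, the zero predictor has $\mathcal E\le1\le\lambda^c$, which gives the stated upper bounds. For large $C_0$ this covers bounded $n$ and bounded $N$.

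Otherwise, in each case $\lambda\ge C_0n^{-b/(bc+1)}$. Since $c\ge1$,
$$\frac{\mathrm{df}(\lambda)}n\lesssim n^{-bc/(bc+1)},\qquad\frac{\mathrm{df}(\lambda)}{n\lambda}\lesssim\frac1{C_0}.$$
Suppose that $\lambda\ge\max\{100\beta,\gamma/\sqrt{N'}\}$ and $\kappa^2\lesssim n^{1/(bc+1)}$. Theorem 1, applied with $\delta/2$, then gives $\mathcal E\lesssim\lambda^c+n^{-bc/(bc+1)}$ with probability at least $1-\delta$. It remains to check these two conditions.

*Theorem 4.* By Theorem 2, $\beta\lesssim(N\min\{N,\log n\})^{-1/2}$, so the first condition holds for large $C_0$. Since $D^2\le2\varepsilon N\log n+2$, we have $\kappa\lesssim n^{32000\varepsilon}$. The second condition holds with $\varepsilon=1/(64000(bc+1))$.

The lower bound follows from Theorem 3. When $N>n^2$, part (a) is not needed, because its right-hand side is $O(1/n)$ and is dominated by part (c).

*Theorem 5.* Let $Z$ consist of $P$ and the bag. Then $a=a'=\psi=\Phi(\hat P)$. Proposition 2 gives $\beta=\gamma/\sqrt N$, and $\tau=0$, so $\kappa=1$.

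*Theorem 6.* Let $Z=P$, and let $\varphi$ be the feature map of the Gaussian kernel on the embedding space. Differentiating the kernel shows that the first and second derivatives of $\varphi$ in direction $v$ have norms $\sqrt{2\gamma}\,\|v\|$ and $\sqrt{12}\,\gamma\|v\|^2$. Let $v$ be the embedding error of a half-bag. Conditionally on $P$, Taylor's theorem and (8) give
$$\|\psi-\Phi(P)\|\le\sqrt{2\gamma}\,\|\mathbb Ev\|+\sqrt3\,\gamma\,\mathbb E\|v\|^2\lesssim\frac1N,\qquad\mathbb E\|a-\psi\|^2\le2\gamma\,\mathbb E\|v\|^2\lesssim\frac1N .$$
Thus $\beta,\tau\lesssim1/N$ and $\kappa\lesssim1$. ∎
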